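\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dom}{dom}
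\allowdisplaybreaks

\title{A Fixed Regularizer Takes the Policy Gradient Method to the Algorithmic Threshold of Random Binary Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global behavior of regularized expected reward optimization for binary problems, with a policy that samples independent bits. We construct a regularizer that depends neither on the instance nor on the iteration. With it, the classical stochastic proximal gradient method reaches the algorithmic threshold $\ALG$, the value of the extended Parisi formula, on Gaussian polynomials without linear terms. The method uses a constant learning rate, $O(1)$ iterations and $O(n)$ evaluations of the reward in dimension $n$. The same guarantee holds with $n(\log n)^{O(1)}$ evaluations for Max-Cut and for random constraint satisfaction problems without linear terms, at large constant density. With polynomially many evaluations, it survives adversarial changes to a small constant fraction of the constraints. The reason is geometric: the regularizer turns the low-reward points that an ascent method can visit into points with many directions of positive curvature. If the policy has one more parameter, an exploration rate, then \emph{every} local maximizer attains $\ALG$ up to the prescribed accuracy. For the Sherrington--Kirkpatrick model and for Max-Cut, this means near-optimality among all $2^n$ solutions.
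\end{abstract}

\section{Introduction}

Reinforcement learning (RL) has become a common heuristic for combinatorial optimization \citep{bello,mcpg}. One parameterizes a distribution over solutions, scores samples from it, and improves the parameter by the policy gradient method. \citet{liang} placed such schemes in the model
\begin{equation}\label{eq-model}
 \max_{\theta\in\R^n}\ \cF(\theta):=\E_{x\sim\pi_\theta}[\cR_\theta(x)]-\cG(\theta),
\end{equation}
in which $\cG$ is convex and the reward may depend on $\theta$. They bounded the number of samples that the stochastic proximal gradient method needs to find a stationary point, and they left global guarantees open.

For combinatorial problems, stationarity says little about the quality of the answer. Suppose that we maximize $H:\{\pm1\}^n\to\R$ with a policy that samples independent bits, and use no regularization. Every solution that is strictly better than its $n$ neighbors is then a local maximizer of the expected reward. Already for a random quadratic $H$ there are exponentially many such solutions in expectation, with a typical value a constant factor below the optimum \citep{local}. Gradient domination therefore fails, and worst-case hardness rules out a general remedy. The algorithms that provably solve random instances are message passing and spectral methods that read the coefficients of $H$.

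The purpose of this paper is to show that the freedom in model \eqref{eq-model} closes this gap. We take $\cR_\theta(x)=H(x)-W(\theta)$, where $W$ is a smooth symmetric function of $\theta$, and we let $\cG$ be a separable barrier. Both are fixed before the instance is drawn. Our contributions are as follows.
\begin{itemize}
\item We prove a landscape theorem (Theorem~\ref{thm-landscape}). Every policy whose objective value is at least that of the uniform policy either has expected reward at least $n(\ALG-O(\epsilon))$ or has many directions of positive curvature. After an exploration rate is added, all local maximizers are good, whatever their objective value (Corollary~\ref{cor-local}). In particular, the Sherrington--Kirkpatrick (SK) model has a formulation with $n+1$ parameters in which every local maximizer is nearly globally optimal.
\item We prove that the stochastic proximal gradient method, with a sampled baseline, reaches this value (Theorem~\ref{thm-main}). It needs no annealing, no added noise and no derivative of $H$. For Gaussian polynomials it uses $O(n)$ evaluations, which is the optimal order, although an instance of degree $p$ has $\Theta(n^p)$ coefficients.
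\item Both theorems hold for every $H$ that satisfies two deterministic conditions. We verify these for Gaussian polynomials and for sparse instances of problems such as Max-Cut, Max-$k$-XOR and not-all-equal SAT (Lemma~\ref{lem-models}). They remain valid after adversarial edits to a small constant fraction of the constraints.
\end{itemize}

Section~\ref{sec-related} reviews earlier work, and Section~\ref{sec-prelim} introduces the models and assumptions. Section~\ref{sec-landscape} constructs the regularizer. Section~\ref{sec-method} analyzes the algorithm, and Section~\ref{sec-conclusions} discusses limitations. The proofs are in the appendix.

\section{Related Work}\label{sec-related}

\textbf{Global guarantees for policy gradients.} For Markov decision processes, global convergence follows from gradient domination or from closure properties of the policy class \citep{agarwal,bhandari}. \citet{caramanis} obtained benign landscapes for combinatorial problems by using exponential families, from which sampling is intractable in general. They also exhibited bad stationary points for product policies. Our policies are trivial to sample, and our guarantees concern random and nearly random instances. Improving local search by changing its objective is the idea of non-oblivious local search \citep{khanna}.

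\textbf{Optimization of spin glasses.} \citet{subag} optimized spherical models by following top eigenvectors of the Hessian. On the hypercube, \citet{montanari} and \citet{ams} developed incremental message passing. The latter paper introduced $\ALG$ and a dual martingale control problem, and reached $\ALG$ whenever the infimum that defines it is attained. Message passing extends to sparse problems \citep{amscut,chm}, and a fully polynomial algorithm is known for SK \citep{herman}. For even Gaussian models, no algorithm with concentrated overlaps exceeds $\ALG$ \citep{huang}. \citet{ivkov} simulate message passing when a small principal submatrix is corrupted. Their goal is to recover the output on the clean input, whereas our guarantee concerns the corrupted objective itself.

The closest work is the potential Hessian ascent of \citet{jss}. They subtract an instance-independent potential from the SK objective, and they control the Hessian uniformly over diagonal perturbations. We use both ideas. Their potential changes with time, their steps are drawn from a computed spectral projector, and their proof tracks the empirical distribution of the resulting iterates. Our potential is fixed and has a different form. It works at every point of the domain, so no trajectory needs to be tracked. This is what permits a generic ascent method, higher degrees, sparse instances and corruptions.

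\textbf{Escaping saddle points.} Sampling noise can push stochastic gradient methods away from saddle points \citep{daneshmand}, including in RL \citep{zhang}. \citet{sellke} used an abundance of unstable directions to obtain dimension-free times for Langevin dynamics in pure spherical models. We prove an estimate of this kind for proximal steps driven by policy gradient noise.

\section{Preliminary}\label{sec-prelim}

For $v\in\R^n$, write $\avg(v)=n^{-1}\sum_iv_i$ and $|v|_r=\avg(|v|^r)^{1/r}$. Products and scalar functions of vectors act coordinatewise. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $A_I$ is the principal submatrix of $A$ indexed by $I$.

We identify $H:\{\pm1\}^n\to\R$ with its multilinear extension and use the policy
\[
 \pi_\theta(x)=\prod_{i=1}^n\frac{1+\theta_ix_i}{2},\qquad \theta\in(-1,1)^n .
\]
Then $\E_{x\sim\pi_\theta}H(x)=H(\theta)$. An additive constant plays no role, so we assume $H(0)=0$. A \emph{mixture} is a polynomial $\xi(t)=\sum_{p=2}^{\bar p}c_p^2t^p$ with $c_{\bar p}\neq0$.

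\begin{example}[Gaussian polynomials]\label{eg-gauss}
With independent standard Gaussian variables $g_S$, let
\[
 H(x)=\sum_{p=2}^{\bar p}c_p\sqrt{\frac{p!}{n^{p-1}}}\sum_{|S|=p}g_S\prod_{i\in S}x_i .
\]
This is the Ising mixed $p$-spin model. The case $\bar p=2$ is the SK model.
\end{example}

\begin{example}[Sparse constraint satisfaction]\label{eg-csp}
Let $\psi:\{\pm1\}^k\to\{0,1\}$ be nonconstant, with Fourier coefficients $\hat\psi(S)=0$ for $|S|=1$. Draw $m=\alpha n$ independent constraints $\psi_j(x)=\psi(\pm x_{i_1},\dots,\pm x_{i_k})$, with uniformly random distinct indices and uniformly random signs. Set
\[
 H(x)=\frac1{\sqrt\alpha}\sum_j\big(\psi_j(x)-\hat\psi(\emptyset)\big),\qquad
 \xi(t)=\sum_{S\ne\emptyset}\hat\psi(S)^2t^{|S|}.
\]
We also include Max-Cut, where $\psi_j(x)=(1-x_{i_1}x_{i_2})/2$ without random signs and $\xi(t)=t^2/4$. The density $\alpha\ge1$ is fixed as $n\to\infty$.
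\end{example}

\begin{definition}[Algorithmic threshold; \citealp{ams}]\label{def-alg}
For a step function $\gamma:[0,1)\to[0,\infty)$, let $\Phi$ solve
\begin{equation}\label{eq-pde}
 \Phi_t+\tfrac12\xi''(t)\big(\Phi_{xx}+\gamma(t)\Phi_x^2\big)=0,\qquad \Phi(1,x)=|x|.
\end{equation}
Define $\mathsf P(\gamma)=\Phi(0,0)-\frac12\int_0^1t\,\xi''(t)\gamma(t)\,dt$ and $\ALG=\inf_\gamma\mathsf P(\gamma)$.
\end{definition}

If $\gamma$ is constant on $[t,t')$, the solution is given by
\begin{equation}\label{eq-colehopf}
 \Phi(t,x)=\gamma^{-1}\log\E\exp\Big(\gamma\,\Phi\big(t',x+\sqrt{\xi'(t')-\xi'(t)}\,Z\big)\Big),\qquad Z\sim N(0,1),
\end{equation}
which is read as a plain expectation when $\gamma=0$.

Three known facts are used only to compare $\ALG$ with the true optimum. First, in Example~\ref{eg-gauss}, $n^{-1}\max_xH(x)$ converges in probability to $\OPT$, the infimum of $\mathsf P$ over nondecreasing $\gamma$ \citep{ac17}. Second, $\ALG=\OPT$ if the latter problem has a strictly increasing minimizer \citep{ams}. \citet{hbchen} proved this property for $\bar p=2$; see \citet{lopatto} for positive temperature. Third, the maximum cut in Example~\ref{eg-csp} is $m/2+\sqrt\alpha\,n(\OPT+o_\alpha(1))$ with high probability, where $\OPT$ refers to $\xi(t)=t^2/4$ \citep{dms}.

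We now state the two conditions on $H$. The first is a regularity condition.

\begin{assumption}[Regularity with constant $L\ge2$]\label{as-reg}
The polynomial $H$ has degree $\bar p$, and the following hold for all $\theta,\theta'\in[-1,1]^n$:
\begin{enumerate}
\item $|\nabla H(\theta)|_2\le L$ and $\|\nabla^2H(\theta)\|\le L$;
\item $|\nabla H(\theta')-\nabla H(\theta)-\nabla^2H(\theta)(\theta'-\theta)|_{4/3}\le L|\theta'-\theta|_2^{3/2}$;
\item the squares of the coefficients of degree $\bar p$ sum to at least $n/L$.
\end{enumerate}
\end{assumption}

The second says that a diagonal penalty must be large in order to cancel the positive curvature of $H$.

\begin{assumption}[Curvature with constants $K,\delta$]\label{as-curv}
Call $(\theta,I,d,s)$ \emph{admissible} if $\theta\in[-1,1]^n$, $I\subseteq\{1,\dots,n\}$, $d,s\in[0,K]^n$, $s$ vanishes outside $I$, and
\begin{equation}\label{eq-admissible}
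 \avg(ds^2)\le2\avg(s)\sqrt{\xi''(\avg(\theta^2))\avg(s^2)}-1/K .
\end{equation}
For every admissible tuple, $(\nabla^2H(\theta)-\diag d)_I$ has at least $\delta n$ eigenvalues that are at least $\delta$.
\end{assumption}

\begin{remark}[Stability]\label{rem-stable}
Let $H$ satisfy Assumption~\ref{as-curv}. Suppose that, for every $\theta$, the matrix $\nabla^2(H'-H)(\theta)$ has at most $\delta n/2$ eigenvalues below $-\delta/2$. By interlacing and Weyl's inequality, $H'$ satisfies the assumption with $(K,\delta/2)$. This covers perturbations of the Hessian of rank at most $\delta n/2$, and those of squared Frobenius norm at most $\delta^3n/8$.
\end{remark}

In Example~\ref{eg-csp}, a \emph{$\delta$-edit} is an instance obtained by at most $\delta m$ deletions and insertions of constraints of the same type, in which no pair of variables occurs in more than two constraints. The edits may depend on the sampled instance. The function $H$ of an edit is defined with the original $\alpha$. We write $\Delta$ for the largest number of constraints that contain a given variable.

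\begin{lemma}\label{lem-models}
Fix $K\ge1$, and fix $\xi$ or $\psi$. There are $\delta>0$ and $\alpha_0$ such that the following hold with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item Example~\ref{eg-gauss} satisfies Assumption~\ref{as-reg} with $L=O(1)$ and Assumption~\ref{as-curv} with $(K,\delta)$.
\item In Example~\ref{eg-csp} with $\alpha\ge\alpha_0$, every $\delta$-edit satisfies Assumption~\ref{as-reg} with $L=O(\Delta)$ and Assumption~\ref{as-curv} with $(K,\delta)$. The unedited instance is one of these, and it has $\Delta\le\log n$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app-models}.

\section{A regularizer that removes spurious local maxima}\label{sec-landscape}

Fix a mixture $\xi$ and an accuracy $\epsilon\in(0,1)$. The construction starts from a scalar martingale, which describes how a typical coordinate of $\theta$ should move from $0$ toward $\pm1$. The regularizer reads a clock $\tau(\theta)$ from the empirical distribution of the coordinates. For each unit of time it charges slightly less than second-order moves can earn. As long as $\tau\le1$, there is then a profitable direction. Once $\tau>1$, the whole charge has been paid, so a policy whose objective has not decreased must have earned that much reward.

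\begin{lemma}\label{lem-martingale}
There are a Brownian motion $B$ and a bounded, continuous, adapted process $\sigma\ge0$ on $[0,1]$ such that $M_t=\int_0^t\sigma\,dB$ stays in $[-1,1]$ and
\begin{equation}\label{eq-control}
 \int_0^1\sqrt{\xi''(\E M_t^2)\,\E\sigma_t^2}\;\E\sigma_t\,dt\ge\ALG-\epsilon .
\end{equation}
\end{lemma}

This is a version of the duality of \citet{ams} that does not require a minimizer of $\mathsf P$; see Appendix~\ref{app-martingale}. We next smooth the martingale and average its volatility over the paths with a given position, in the manner of \citet{gyongy} and \citet{dupire}.

Let $\rho$ be a smooth even probability density supported in $[-1,1]$, and put $\rho_h(y)=\rho(y/h)/h$. Extend $\sigma$ by zero outside $[0,1]$. Take $\kappa\in(0,1/8)$, and let $V,V'$ have density $\rho_\kappa$, independently of each other and of $(B,\sigma)$. For $t,y\in\R$, define
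\begin{align*}
 X_t&=(1-4\kappa)M_{t+V}+V', &U(t,y)&=\E|X_t-y|,\\
 \mu(t,y)&=\E\rho_\kappa\big(y-(1-4\kappa)M_{t+V}\big), &
 b(t,y)&=(1-4\kappa)^2\,\E\big[\sigma_{t+V}^2\,\rho_\kappa\big(y-(1-4\kappa)M_{t+V}\big)\big].
\end{align*}
Thus $\mu(t,\cdot)$ is the density of $X_t$. For $\iota>0$, put
\[
 s=\frac{b}{\sqrt{(b+\iota)(\mu+\iota)}},\qquad
 r(t)=\sqrt{\xi''(\E X_t^2)\,\E s(t,X_t)^2}\;\E s(t,X_t).
\]

\begin{lemma}\label{lem-smooth}
The functions $U,\mu,b,s$ are smooth, the last three are bounded with bounded derivatives, and
\begin{equation}\label{eq-dupire}
 \partial_tU=b,\qquad \partial_y^2U=2\mu,\qquad s^2\mu\le b,\qquad U(t,y)\ge|y|.
\end{equation}
For $|y|\ge1-3\kappa$ we have $U(t,y)=|y|$ and $\mu=b=s=0$. Moreover, $\kappa$ and $\iota$ can be chosen so that $\int_0^1r\ge\ALG-2\epsilon$.
\end{lemma}

The proof is in Appendix~\ref{app-smooth}. Fix such $\kappa,\iota$, and set $a=1-2\kappa$. Since $r$ is continuous and nonnegative, there is a smooth nondecreasing $\Gamma:\R\to\R$ such that $\Gamma'$ has compact support in $(0,1)$ and, for some $\varrho>0$,
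\begin{equation}\label{eq-Gamma}
 \Gamma(0)=0,\qquad \Gamma(1)\ge\ALG-3\epsilon,\qquad \Gamma'\le r-\varrho\ \text{ on the support of }\Gamma'.
\end{equation}

It remains to define the clock. Let $h>0$ be small, depending only on the objects chosen so far. Let $\cY$ be a uniform grid of $[-a,a]$ that contains both endpoints and has spacing in $[h^3/2,h^3]$. Put
\[
 \phi=|\cdot|*\rho_h,\qquad u_\theta(y)=\frac1n\sum_{i=1}^n\phi(\theta_i-y).
\]
For $y\in\cY$, the map $t\mapsto U(t,y)+\sqrt h\,t$ is an increasing diffeomorphism of $\R$. Define $\tau_y(\theta)$ and $\tau(\theta)$ by
\begin{equation}\label{eq-clock}
 U(\tau_y,y)+\sqrt h\,\tau_y=u_\theta(y),\qquad
 \tau(\theta)=\E\max_{y\in\cY}\big(\tau_y(\theta)+h^7\omega_y\big).
\end{equation}
Here the $\omega_y$ are independent with a smooth density supported in $[0,1]$, and their only role is to smooth the maximum. Roughly, $\tau(\theta)$ is the first time at which $X_t$ dominates the coordinates of $\theta$ in the convex order. Finally, let
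\begin{equation}\label{eq-regularizer}
 W(\theta)=n\Gamma(\tau(\theta))-\epsilon\|\theta\|^2,\qquad
 \cG(\theta)=\sum_{i=1}^n\frac{(|\theta_i|-a)_+^4}{1-\kappa-|\theta_i|},
\end{equation}
with $\cG=+\infty$ outside $(-1+\kappa,1-\kappa)^n$. The function $\cG$ is closed, convex and nonnegative, and it is $C^3$ on its domain. With $\cR_\theta=H-W(\theta)$, the objective in \eqref{eq-model} is $\cF=H-W-\cG$. Note that $W/n$ is a fixed smooth function of finitely many averages of the coordinates. Given that function, $\nabla W$ costs $O(n)$ operations.

\begin{theorem}\label{thm-landscape}
For every $\xi$ and $\epsilon$, one can choose $h$ and $K$, independently of $n$ and $H$, so that $W(0)=0$ and the following holds. For every $\delta>0$ there are $c>0$ and $n_0$ such that, if $n\ge n_0$ and $H$ satisfies Assumptions~\ref{as-reg} and~\ref{as-curv}, then for every $\theta\in\dom\cG$:
\begin{enumerate}
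\item If $\tau(\theta)>1$, then $W(\theta)\ge n(\ALG-4\epsilon)$, and hence $H(\theta)\ge\cF(\theta)+n(\ALG-4\epsilon)$.
\item If $\tau(\theta)\le1$ and $I=\{i:|\theta_i|\le a\}$, then $\nabla^2\cF(\theta)_I=\nabla^2(H-W)(\theta)_I$ has at least $cn/L$ eigenvalues that are at least $c$.
\end{enumerate}
\end{theorem}

The proof is provided in Appendix~\ref{app-landscape}. It follows that a local maximizer with low reward must have a smaller objective value than the uniform policy, for which $\cF(0)=0$. One more parameter removes these points as well. Consider the policy $\lambda\pi_\theta+(1-\lambda)\pi_0$, which explores uniformly with probability $1-\lambda$. Its expected reward is $\lambda H(\theta)$.

\begin{corollary}[No spurious local maxima]\label{cor-local}
Under the conditions of Theorem~\ref{thm-landscape}, every local maximizer of
\[
 \widetilde\cF(\theta,\lambda)=\lambda H(\theta)-\big[\lambda W(\theta)+(1-\lambda)\epsilon\|\theta\|^2-\epsilon n\lambda^2\big]-\cG(\theta)
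\]
on $\dom\cG\times[0,1]$ satisfies $\lambda=1$ and $H(\theta)\ge n(\ALG-7\epsilon)$.
\end{corollary}

See Appendix~\ref{app-local} for the proof. This objective is again of the form \eqref{eq-model}, with a regularizer that does not depend on $H$. For the SK model, with high probability, all its local maximizers have expected reward at least $\max_xH(x)-8\epsilon n$.

\section{The stochastic proximal gradient method}\label{sec-method}

We return to the policy $\pi_\theta$ and the objective $\cF$. Algorithm~\ref{alg} is the basic method of \citet{liang}, except that the reward of an independent sample is subtracted as a baseline \citep{williams}. It accesses $H$ only through values at points of $\{\pm1\}^n$.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\STATE \textbf{Input:} batch size $N$, number of iterations $T$, learning rate $\eta$. Set $\theta^0=0$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw $x^1,\tilde x^1,\dots,x^N,\tilde x^N$ independently from $\pi_{\theta^t}$, and form
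\[
 g^t=\frac1N\sum_{j=1}^N\big(H(x^j)-H(\tilde x^j)\big)\nabla_\theta\log\pi_{\theta^t}(x^j)-\nabla W(\theta^t).
\]
\STATE Set $\theta^{t+1}=\Prox_{\eta\cG}(\theta^t+\eta g^t)$.
\ENDFOR
\STATE \textbf{Output:} $\hat\theta$, drawn uniformly from $\theta^1,\dots,\theta^T$.
\end{algorithmic}
\caption{The stochastic proximal gradient method with a sampled baseline}\label{alg}
\end{algorithm}

A stationarity analysis needs only an upper bound on the sampling noise. We also need a lower bound, since the noise is what moves the iterates away from saddle points. In fact, $\theta^0=0$ is an exact stationary point in both examples.

\begin{lemma}\label{lem-noise}
Let $\zeta^t=g^t-\nabla(H-W)(\theta^t)$ and $\varsigma^2=n/N$, and let $\E_t$ denote expectation given the first $t$ iterations. Under Assumption~\ref{as-reg}, $\E_t\zeta^t=0$, and every unit vector $v$ satisfies
\[
 \E_t(v^\top\zeta^t)^2\ge\kappa^{\bar p}\varsigma^2/L,\qquad \E_t(v^\top\zeta^t)^4\le CL^4\varsigma^4,
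\]
where $C$ depends only on $\kappa$ and $\bar p$.
\end{lemma}

The proof is in Appendix~\ref{app-noise}. We can now state the main result, which is proved in Appendix~\ref{app-main}.

\begin{theorem}\label{thm-main}
Suppose that the conditions of Theorem~\ref{thm-landscape} hold. There are $C=C(\xi,\epsilon,\delta)$ and parameters $\eta,N,T$, chosen without knowledge of $H$ beyond $L$ and $\delta$, with
\[
 \eta\ge L^{-C},\qquad T\le L^C,\qquad N\le L^Cn,
\]
such that, with probability at least $1-\epsilon$, the output of Algorithm~\ref{alg} satisfies
\[
 \E_{x\sim\pi_{\hat\theta}}H(x)\ge n(\ALG-5\epsilon).
\]
\end{theorem}

We combine this theorem with Lemma~\ref{lem-models} and the three facts in Section~\ref{sec-prelim}, and rescale $\epsilon$. The implied constants below depend on $\epsilon$ and on the model.

\begin{corollary}\label{cor-main}
For every $\epsilon>0$, the regularizer and parameters can be chosen so that each of the following holds with probability at least $1-\epsilon$ for all large $n$.
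\begin{enumerate}
\item In Example~\ref{eg-gauss}, $O(1)$ iterations and $O(n)$ evaluations give a policy with expected reward at least $n(\ALG-\epsilon)$. For the SK model, its expected reward is at least $\max_xH(x)-\epsilon n$.
\item In Example~\ref{eg-csp} with $\alpha\ge\alpha_0(\psi,\epsilon)$, $n(\log n)^{O(1)}$ evaluations give a policy that satisfies at least
\[
 m\hat\psi(\emptyset)+\sqrt\alpha\,n(\ALG-\epsilon)
\]
constraints in expectation. For Max-Cut, its expected cut is within $\epsilon\sqrt\alpha\,n$ of the maximum cut.
\item There is $\delta>0$, independent of $\alpha$, such that the displayed bound also holds for an arbitrary $\delta$-edit, with $m$ replaced by its number of constraints and with $n\Delta^{O(1)}$ evaluations.
\end{enumerate}
\end{corollary}

The last statement does not follow from the second by continuity. An edit can change the value of an assignment by $\delta\alpha n$, which for large $\alpha$ far exceeds the entire gain $\sqrt\alpha\,n\ALG$.

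\begin{remark}[Sample size]
The order $n$ is optimal in Example~\ref{eg-gauss}, by a standard argument. Each evaluation is a linear functional of the Gaussian vector $(g_S)$. After Gram--Schmidt orthogonalization, $Q$ adaptive evaluations reveal at most $Q$ independent standard Gaussians. The conditional mean of $(g_S)$ therefore has expected squared norm at most $Q$. Since $H(x)$ has variance at most $n\xi(1)$ for each fixed $x$, every output $\hat x$ satisfies $\E H(\hat x)\le\sqrt{Qn\xi(1)}$. A reward of order $n$ requires $Q=\Omega(n)$.
\end{remark}

\section{Conclusions}\label{sec-conclusions}

We have shown that one fixed regularizer gives the policy gradient method a global guarantee on random binary optimization problems. The method matches the value of incremental message passing while seeing only sampled rewards. It is nearly optimal for the SK model and for Max-Cut at large density, and the guarantee is stable under corruption.

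Several limitations remain. We have not tracked the dependence on $\epsilon$, and the constants from our construction are too large for practical use. The regularizer depends on the mixture $\xi$. Models with linear terms, such as $k$-SAT, are not covered, because the curvature argument does not capture the gain from those terms. When $\ALG<\OPT$, our guarantee falls short of the global optimum, as do those of all known efficient algorithms. It would be interesting to know how close a standard entropy bonus can come to $\ALG$.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem-models}}\label{app-models}

In this proof, constants depend only on $K$ and on $\xi$ or $\psi$. In particular, they do not depend on $\alpha$.

\paragraph{Step 1: regularity.}
In Example~\ref{eg-gauss}, the part of degree $p$ can be written as $c_pn^{-(p-1)/2}\sum g_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}$, where the sum runs over ordered tuples of distinct indices and the coefficients are independent standard Gaussians. A union bound over a net shows that, with high probability, the $p$-linear form with coefficients $g_{i_1\dots i_p}$ is at most $C\sqrt n$ on unit vectors. Hence the $j$th derivative of $H$ has operator norm at most $Cn^{1-j/2}$ on the cube, for $j\le3$. This gives the first two parts of Assumption~\ref{as-reg}, since $|\cdot|_{4/3}\le|\cdot|_2$ and $|\theta'-\theta|_2\le2$. The third part is the law of large numbers.

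In Example~\ref{eg-csp}, first moment bounds give three facts with high probability: $\Delta\le\log n$, no pair of variables occurs in three constraints, and only $o(n)$ constraints share a pair with another constraint. Consider any $\delta$-edit. The entries of $\nabla H$ and the absolute row sums of $\nabla^2H$ are at most $C\Delta$. With $z=\theta'-\theta$, the Taylor remainder of the gradient is bounded coordinatewise by $Az^2$, where $A$ is a nonnegative matrix with row and column sums at most $C\Delta$. Since $|z_i|\le2$,
\begin{equation}\label{eq-square}
 |z^2|_{4/3}\le\sqrt2\,|z|_2^{3/2}.
\end{equation}
This proves the first two parts. For small $\delta$, at least $m/2$ constraints of the edit share no pair with any other. Their monomials of degree $\bar p$ cannot cancel, which proves the third part.

The same events imply that, in both unedited models,
\begin{equation}\label{eq-lip}
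 \|\nabla^2H(\theta)-\nabla^2H(\theta')\|_F\le C\sqrt n\,\|\theta-\theta'\|_\infty .
\end{equation}

\paragraph{Step 2: a deformed Gaussian matrix.}
Let $f(x)=e^{-x-1/x}$ for $x>0$ and $f(x)=0$ otherwise. This is a Schwartz function with $0\le f(x)\le\min(x_+,1)$. For an admissible tuple, put $v=\xi''(\avg(\theta^2))$ and
\[
 \Psi(A)=\tr f\big((A-\diag d)_I\big).
\]
The function $\Psi$ is $C$-Lipschitz in the nuclear norm, and hence $C\sqrt n$-Lipschitz in the Frobenius norm. Let $\mathbf Z$ be a GOE matrix with off-diagonal variance $1/n$. We claim that there is $c_0>0$ such that
\begin{equation}\label{eq-goe}
 \E\Psi(\sqrt v\,\mathbf Z)\ge c_0n\quad\text{for all large $n$ and all admissible tuples.}
\end{equation}

Otherwise, there is a sequence of admissible tuples with $n\to\infty$ and $\E\Psi/n\to0$. Along a subsequence, $v$ converges and $n^{-1}\sum_{i\in I}\delta_{(d_i,s_i)}$ converges weakly to a measure $\nu$. Write $\nu[\cdot]$ for integration against $\nu$. The limits satisfy
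\begin{equation}\label{eq-limit-adm}
 0\le\nu[ds^2]\le2\nu[s]\sqrt{v\,\nu[s^2]}-1/K ,
\end{equation}
so $v>0$ and $\nu\ne0$. By the theorem of \citet{pastur}, the eigenvalue counting measure of $(\sqrt v\,\mathbf Z-\diag d)_I$, divided by $n$, converges weakly in probability to a measure $\mathfrak m$. Its Cauchy transform $G(z)=\int(z-x)^{-1}\mathfrak m(dx)$ satisfies
\[
 G(z)=\nu\big[(d+w(z))^{-1}\big],\qquad w(z)=z-vG(z),\qquad \operatorname{Im}z>0 .
\]
Taking imaginary parts gives $\nu[|d+w(z)|^{-2}]\le1/v$. Since $\int f\,d\mathfrak m=0$, the measure $\mathfrak m$ is supported in $(-\infty,0]$, and $G$ extends continuously to real $z>0$. The last inequality extends to such $z$ by Fatou's lemma, and the equation extends by uniform integrability.

Fix $z>0$. The image of $[z,\infty)$ under $w$ contains $[w(z),\infty)$, so $\nu[(d+w')^{-2}]\le1/v$ for every $w'\ge w(z)$. Integrating this bound in $w'$ over bounded intervals shows that $d+w(z)>0$ for $\nu$-almost every $d$. Therefore
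\begin{align*}
 \nu[ds^2]+z\,\nu[s^2]&=\nu[(d+w(z))s^2]+vG(z)\,\nu[s^2]\\
 &\ge2\sqrt{v\,\nu[s^2]}\sqrt{\nu[(d+w(z))s^2]\;\nu[(d+w(z))^{-1}]}\ \ge\ 2\sqrt{v\,\nu[s^2]}\;\nu[s].
\end{align*}
Letting $z\downarrow0$ contradicts \eqref{eq-limit-adm}. This proves \eqref{eq-goe}.

\paragraph{Step 3: one tuple in the Gaussian model.}
Let $\widetilde H$ be obtained by adding independent terms for the tuples with a repeated index. There are $O(n^{p-1})$ such tuples of length $p$, so $\E\|\nabla^2(\widetilde H-H)(\theta)\|_F^2\le C$. The covariance of $\widetilde H$ is $n\xi(\theta^\top\theta'/n)$. Differentiating it shows that the compression of $\nabla^2\widetilde H(\theta)$ to $\theta^\perp$ has the same law as the compression of $\sqrt v\,\mathbf Z$. Each compression changes its matrix by a term of rank at most two and expected Frobenius norm $O(\sqrt n)$. Hence
\[
 \E\Psi(\nabla^2H(\theta))\ge c_0n-C\sqrt n .
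\]
By the Cauchy--Schwarz inequality, $(\partial_{ij}H(\theta))^2\le Cn^{-1}\sum_{S\ni i,j}g_S^2$. Thus the linear map $(g_S)\mapsto\nabla^2H(\theta)$ has norm at most $C/\sqrt n$ into the Frobenius norm, and $\Psi(\nabla^2H(\theta))$ is $C$-Lipschitz in $(g_S)$. Gaussian concentration gives $\PP(\Psi(\nabla^2H(\theta))<c_0n/2)\le e^{-cn^2}$.

\paragraph{Step 4: one tuple in the sparse model.}
Write $\nabla^2H(\theta)=\sum_{j=1}^mB_j$, with one term for each constraint. Each $B_j$ has zero diagonal and at most $k^2$ nonzero entries, each of size at most $C/\sqrt\alpha$. We use Lindeberg's method and replace the $B_j$, one at a time, by independent copies $B_j'$ of $\sqrt{v/m}\,\mathbf Z$.

By Fourier inversion and Duhamel's formula, the $\ell$th derivative of $\Psi$ at $A$ in a direction $B$ is an integral of terms $\tr(U_1B\cdots U_\ell B)$ against a finite complex measure that depends only on $f$ and $\ell$. Here each $U_i$ has the form $\exp(\mathrm it(A-\diag d)_I)$, padded with zeros, and so $\|U_i\|\le1$. In particular, the derivatives of order $\ell=2,3$ are at most $C\|B\|_F^\ell$. We compare the terms of the two Taylor expansions.
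\begin{itemize}
\item We have $\E B_j'=0$, and $\E B_j=0$ when there are random signs. For Max-Cut, $\E B_j$ has nuclear norm at most $C/(n\sqrt\alpha)$.
\item For both $B=B_j$ and $B=B_j'$,
\[
 \E\tr(U_1BU_2B)=\frac v\alpha\,\frac{\tr U_1}n\,\frac{\tr U_2}n+O\Big(\frac1{\alpha\sqrt n}\Big).
\]
For $B_j'$ this follows from the GOE covariance. For $B_j$, expand the trace. An off-diagonal entry of $U_i$ at a uniformly random pair has mean modulus $O(n^{-1/2})$, so the terms that contain one are absorbed in the error. The remaining terms sum to $\sum_{i\neq i'}(U_1)_{ii}(U_2)_{i'i'}B_{ii'}^2$. Averaging over signs and indices gives the main term, because $v=\sum_{|S|\ge2}|S|(|S|-1)\hat\psi(S)^2\avg(\theta^2)^{|S|-2}$.
\item Both third-order remainders have expectation $O(\alpha^{-3/2})$.
\end{itemize}
Summing over $j$ yields
\[
 \E\Psi(\nabla^2H(\theta))\ge c_0n-C\big(\sqrt\alpha+\sqrt n+n/\sqrt\alpha\big).
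\]

Next, reveal the constraints one at a time. A first-order expansion in $B_j$ shows that the $j$th increment of the Doob martingale of $\Psi$ is $\tr(\bar U_j(B_j-\E B_j))+O(1/\alpha)$, where $\bar U_j$ is predictable and $\|\bar U_j\|\le C$. This increment is at most $C/\sqrt\alpha$ in absolute value. Since $B_j$ has zero diagonal, its conditional variance is at most $C/(\alpha n)+C/\alpha^2$. For $n\ge\alpha$, the conditional variances therefore sum to at most $Cn/\alpha$. By the inequality of \citet{freedman}, a downward deviation of size $x$ has probability at most $\exp(-cx^2/(n/\alpha+x/\sqrt\alpha))$. For large $\alpha$ and $n$, we obtain
\[
 \PP\big(\Psi(\nabla^2H(\theta))<c_0n/2\big)\le e^{-cn\sqrt\alpha}.
\]

\paragraph{Step 5: all tuples.}
Divide the range of $(\theta,d)$ into cubes of a small constant side. For each cube and each $I$, choose one admissible tuple if there is any. There are at most $e^{Cn}$ chosen tuples. By Steps 3 and 4, with $\alpha_0$ large, all of them satisfy $\Psi\ge c_0n/2$ with high probability. By \eqref{eq-lip}, every admissible tuple then satisfies $\Psi\ge c_0n/4$. Since $f(x)\le\min(x_+,1)$, Assumption~\ref{as-curv} holds with $(K,c_0/8)$.

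Finally, a $\delta$-edit changes each entry of the Hessian through at most four constraints. The change therefore has squared Frobenius norm at most $C\delta m/\alpha=C\delta n$. For small $\delta$, Remark~\ref{rem-stable} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem-martingale}}\label{app-martingale}

\paragraph{Step 1: a smooth terminal condition.}
Fix $\beta>0$ and a step function $\gamma$ with values in $[0,\beta]$. Let $\Phi$ solve \eqref{eq-pde} with the terminal condition $\beta^{-1}\log(2\cosh\beta x)\ge|x|$, and let $\mathsf P_\beta(\gamma)$ be the corresponding value. The recursion \eqref{eq-colehopf} is monotone in its terminal condition, so $\mathsf P_\beta(\gamma)\ge\ALG$. Differentiating the recursion gives
\[
 \Phi_x(t)=\langle\Phi_x(t')\rangle,\qquad
 \Phi_{xx}(t)=\langle\Phi_{xx}(t')\rangle+\gamma\big(\langle\Phi_x(t')^2\rangle-\Phi_x(t)^2\big),
\]
where $\langle\cdot\rangle$ is a tilted Gaussian average. By induction, $\Phi$ is even in $x$, its $x$-derivatives of positive order are bounded, $|\Phi_x|\le1$, and $0\le\Phi_{xx}\le\beta(1-\Phi_x^2)$.

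We use the diffusion of \citet{ac15}, namely $dY_t=\xi''\gamma\,\Phi_x(t,Y_t)\,dt+\sqrt{\xi''}\,dB_t$ with $Y_0=0$. Put $M_t=\Phi_x(t,Y_t)$ and $A_t=\Phi_{xx}(t,Y_t)$. It\^o's formula gives
\[
 dM_t=\sqrt{\xi''}A_t\,dB_t,\qquad dA_t=-\xi''\gamma A_t^2\,dt+\sqrt{\xi''}\,\Phi_{xxx}\,dB_t .
\]
Thus $\sigma=\sqrt{\xi''}A$ is a process of the required kind. The functions $q=\E M^2$, $e=\E A$ and $k=\E A^2$ satisfy
\begin{equation}\label{eq-odes}
 q'=\xi''k\ge\xi''e^2,\qquad e'=-\gamma q',\qquad k'\ge-2\beta^3\xi''\gamma .
\end{equation}
It\^o's formula also gives
\[
 \Phi(0,0)=\E\Phi(1,Y_1)-\frac12\int_0^1\xi''\gamma q,\qquad \E[Y_1M_1]=\int_0^1\xi''(\gamma q+e).
\]
Since $\Phi(1,x)\le x\Phi_x(1,x)+\beta^{-1}\log2$, we conclude that
\begin{equation}\label{eq-value}
 \ALG\le\int_0^1\xi''e\,dt+\frac12\int_0^1\xi''\gamma\,(q(t)-t)\,dt+\frac{\log2}\beta .
\end{equation}

\paragraph{Step 2: optimality conditions.}
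Let $\gamma_J$ minimize $\mathsf P_\beta$ among the $[0,\beta]$-valued functions that are constant on each of $J$ equal cells. Differentiating \eqref{eq-pde} in the value on one cell and applying the Feynman--Kac formula shows that the corresponding partial derivative of $\mathsf P_\beta$ is $\frac12\int_{\rm cell}\xi''(q(t)-t)\,dt$. Hence $\gamma_J=0$ on a cell where $q_J(t)>t$ throughout, and $\gamma_J=\beta$ on a cell where $q_J(t)<t$ throughout.

By \eqref{eq-odes} and the theorems of Arzel\`a--Ascoli and Helly, along a subsequence $q_J\to q$ and $e_J\to e$ uniformly, and $k_J\to k$ pointwise. The limits satisfy $q'=\xi''k\ge\xi''e^2$ almost everywhere, $q(0)=0$ and $q\le1$. Moreover, $e$ is Lipschitz, nonnegative and nonincreasing.

Suppose that $\{q(t)>t\}$ is nonempty, and consider one of its components. On each compact subinterval, $\gamma_J=0$ for large $J$. By \eqref{eq-odes}, $k$ is nondecreasing on the component, and so $q$ is convex there. This is impossible, because $q(t)=t$ at both endpoints. Thus $q(t)\le t$ for all $t$, and \eqref{eq-value} gives
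\begin{equation}\label{eq-value2}
 \int_0^1\xi''e\ge\ALG-\beta^{-1}\log2 .
\end{equation}

\paragraph{Step 3: the set $O=\{q(t)<t\}$ contributes little.}
On compact subintervals of $O$ we have $\gamma_J=\beta$ for large $J$, so $e'=-\beta q'$ almost everywhere on $O$. Fix $t_0\in(0,1)$. We have $e(t_0)^2\xi'(t_0)\le\int_0^{t_0}\xi''e^2\le1$, and therefore
\[
 \int_{O\cap[t_0,1]}q'\le\frac{e(t_0)}\beta\le\frac1{\beta\sqrt{\xi'(t_0)}} .
\]
Apply the Cauchy--Schwarz inequality on $[0,t_0]$ and on $O\cap[t_0,1]$, using $\xi''e\le\sqrt{\xi''q'}$. This gives
\begin{equation}\label{eq-O}
 \int_O\xi''e\le\sqrt{\xi'(t_0)}+\Big(\frac{\xi'(1)}{\beta\sqrt{\xi'(t_0)}}\Big)^{1/2}.
\end{equation}
By dominated convergence, the integral in \eqref{eq-control} for $\gamma_J$ converges to $\int_0^1\sqrt{\xi''(q(t))\,q'(t)\,\xi''(t)}\;e(t)\,dt$. Almost everywhere outside $O$ we have $q(t)=t$ and $q'(t)=1$, so this limit is at least $\int_{[0,1]\setminus O}\xi''e$. In view of \eqref{eq-value2} and \eqref{eq-O}, it suffices to take $t_0$ small, then $\beta$ large, and then $J$ large. \qed

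\subsection{Proof of Lemma \ref{lem-smooth}}\label{app-smooth}

The functions $U,\mu,b$ are convolutions with $\rho_\kappa$ in both variables, which gives the smoothness and the bounds. The function $x\mapsto\E|x+V'-y|$ has second derivative $2\rho_\kappa(y-x)$. Hence $\partial_y^2U=2\mu$, and It\^o's formula gives $\partial_tU=b$. The bound $s^2\mu\le b$ follows from the definition of $s$. The remaining pointwise claims hold because $\E X_t=0$ and $|X_t|\le1-3\kappa$.

Note that $b=0$ wherever $\mu=0$. As $\iota\downarrow0$, monotone convergence and the Cauchy--Schwarz inequality give
\[
 \E s(t,X_t)^2\uparrow\int b\,dy=(1-4\kappa)^2\,\E\sigma_{t+V}^2,\qquad
 \E s(t,X_t)\uparrow\int\sqrt{b\mu}\,dy\ge(1-4\kappa)\,\E\sigma_{t+V}.
\]
As $\kappa\downarrow0$, the two right-hand sides tend to $\E\sigma_t^2$ and $\E\sigma_t$ for $t\in(0,1)$, and $\E X_t^2\to\E M_t^2$. By bounded convergence and \eqref{eq-control}, we may choose $\kappa$ and then $\iota$ so that $\int_0^1r\ge\ALG-2\epsilon$. \qed

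\subsection{Proof of Theorem \ref{thm-landscape}}\label{app-landscape}

We have $|x|\le\phi(x)\le|x|+h$, $|\phi'|\le1$ and $\phi''=2\rho_h$. At $\theta=0$,
\[
 u_0(y)\le|y|+h\le U(\sqrt h,y)+\sqrt h\cdot\sqrt h ,
\]
so $\tau(0)\le\sqrt h+h^7$. For small $h$ this lies to the left of the support of $\Gamma'$, and hence $W(0)=0$. Part 1 follows from \eqref{eq-Gamma}, $\|\theta\|^2\le n$ and $\cG\ge0$.

For part 2, fix $\theta$ with $t:=\tau(\theta)\le1$. In Steps 1--3, the constants $C$ do not depend on $h$, $n$, $\theta$ or $H$.

\paragraph{Step 1: the Hessian of $W$.}
Let $\lambda_y$ be the derivative of the smoothed maximum in \eqref{eq-clock} with respect to $\tau_y$. It is the probability that $y$ attains the maximum, so $\lambda_y\ge0$ and $\sum_y\lambda_y=1$. Call $y$ \emph{active} if $\lambda_y>0$. Every $y\in\cY$ has $\tau_y\le t$, and every active $y$ has $\tau_y\ge t-2h^7$.

Write $\Gamma(\tau(\theta))=\Omega((u_\theta(y))_{y\in\cY})$, where $\Omega$ is smooth and does not depend on $n$. By the chain rule and \eqref{eq-dupire},
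\begin{equation}\label{eq-hessW}
 \nabla^2W(\theta)=\diag d+E-2\epsilon\,\mathrm{Id},\qquad
 d_i=\Gamma'(t)\sum_{y\in\cY}\lambda_y\frac{\phi''(\theta_i-y)}{b(\tau_y,y)+\sqrt h}\ge0 ,
\end{equation}
where $E=n^{-1}\sum_{y,y'}\partial^2_{yy'}\Omega\;\phi'(\theta-y)\,\phi'(\theta-y')^\top$. For fixed $h$, the rank of $E$, the norm of $E$ and the entries of $d$ are bounded independently of $n$ and $\theta$.

Define the gap
\[
 D(y)=U(t,y)+\sqrt h\,t-u_\theta(y),\qquad y\in[-a,a].
\]
It is $2$-Lipschitz, and $|D'''|\le C/h^2$. It is nonnegative on $\cY$ and at most $Ch^7$ at active points. Since $u_\theta(a)+u_\theta(-a)\ge2a=U(t,a)+U(t,-a)$, we have $0\le D(a)+D(-a)\le2\sqrt h\,t$. Consequently,
\begin{equation}\label{eq-ends}
 0\le t\le1,\qquad D(\pm a)\le2\sqrt h .
\end{equation}

\paragraph{Step 2: the cost of advancing the clock.}
Put $s_i=s(t,\theta_i)$. This vector vanishes outside $I$. We claim that, for small $h$,
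\begin{equation}\label{eq-cost}
 \avg(ds^2)\le2\Gamma'(t).
\end{equation}
Let $y\ne\pm a$ be active, and let $\ell$ be the grid spacing. Then $D(y+\ell)+D(y-\ell)-2D(y)\ge-Ch^7$, so
\[
 D''(y)\ge-Ch^7/\ell^2-C\ell/h^2\ge-Ch .
\]
In other words, $u_\theta''(y)\le2\mu(t,y)+Ch$. The function $\phi''$ is nonnegative and supported in $[-h,h]$. Using \eqref{eq-dupire}, we obtain
\begin{align*}
 \frac1n\sum_i\phi''(\theta_i-y)s_i^2&\le\big(s(t,y)^2+Ch\big)\big(2\mu(t,y)+Ch\big)\\
 &\le2b(t,y)+Ch\ \le\ 2\big(b(\tau_y,y)+\sqrt h\big).
\end{align*}
The last step uses $|t-\tau_y|\le2h^7$ and that $h$ is small. For $y=\pm a$, the left side is zero once $h<\kappa$. Substituting in \eqref{eq-hessW} proves \eqref{eq-cost}.

\paragraph{Step 3: the empirical distribution.}
Let $I_0=\{i\in I:d_i=0\}$, and assume in this step that $|I_0|<hn$. We show that the coordinates of $\theta$ are then distributed almost like $X_t$.

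Let $y<y'$ be consecutive elements of the set consisting of the active points and $\pm a$. By Step 1, $D\le2\sqrt h$ at both points. Hence $D\le2\sqrt h+4h$ within distance $2h$ of them. If $y'-y>4h$, consider the remaining interval $J=[y+2h,y'-2h]$. A coordinate that contributes to $u_\theta''$ on $J$ lies in $(y+h,y'-h)$. It is farther than $h$ from every active point, so its index belongs to $I_0$. Therefore
\[
 \int_Ju_\theta''\le2|I_0|/n\le2h .
\]
Since $D''\ge-u_\theta''$ and $J$ has length at most $2$, the function $D$ exceeds its chord over $J$ by at most $h$. We have shown that $D\le C\sqrt h$ on $[-a,a]$. Also $D\ge-2\ell$, because $D\ge0$ on the grid. It follows that
\[
 \big|\E|X_t-y|-\avg|\theta-y|\big|\le C\sqrt h\qquad\text{for all }y\in[-a,a].
\]
A $C^2$ function $f$ supported in $[-a,a]$ satisfies $f(x)=\frac12\int f''(y)|x-y|\,dy$. Thus
\[
 |\avg f(\theta)-\E f(X_t)|\le C\sqrt h\,\sup|f''| .
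\]
Let $f_0$ be a smooth $[0,1]$-valued function that is supported in $[-a,a]$ and equals $1$ on $[-1+3\kappa,1-3\kappa]$. Applying the last bound to $f_0$, $x^2f_0$, $s(t,\cdot)$ and $s(t,\cdot)^2$ gives
\begin{equation}\label{eq-close}
 |I|\ge(1-C\sqrt h)n,\quad |\avg(\theta^2)-\E X_t^2|\le C\sqrt h,\quad
 |\avg(s^j)-\E s(t,X_t)^j|\le C\sqrt h\ \ (j=1,2).
\end{equation}
For small $h$ we get $|I|>|I_0|$. Some $d_i$ is then positive, so $\Gamma'(t)>0$. By \eqref{eq-cost}, \eqref{eq-Gamma}, \eqref{eq-close} and uniform continuity, for small $h$,
\begin{equation}\label{eq-final-adm}
 \avg(ds^2)\le2r(t)-2\varrho\le2\avg(s)\sqrt{\xi''(\avg(\theta^2))\avg(s^2)}-\varrho .
\end{equation}

\paragraph{Step 4: conclusion.}
Fix $h$ small enough for the preceding steps; from now on, constants may depend on it. Choose $K\ge\max(1,1/\varrho)$ to be an upper bound for all possible values of $d_i$ and $s_i$. Put $A=\nabla^2(H-W)(\theta)$, so that $\|A\|\le CL$. The Hessian of $\cG$ vanishes on $I$, and hence $\nabla^2\cF(\theta)_I=A_I$.

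If $|I_0|<hn$, then $(\theta,I,d,s)$ is admissible by \eqref{eq-final-adm}. Assumption~\ref{as-curv} and \eqref{eq-hessW} show that $A_I$ has at least $\delta n-\operatorname{rank}E$ eigenvalues that are at least $\delta$.

If $|I_0|\ge hn$, we use that $\nabla^2H$ has zero diagonal, since $H$ is multilinear. By \eqref{eq-hessW}, $\tr A_{I_0}\ge2\epsilon|I_0|-C$. The eigenvalues below $\epsilon$ contribute at most $\epsilon|I_0|$ to this trace. Hence at least $(\epsilon hn-C)/\|A\|$ eigenvalues of $A_{I_0}$ are at least $\epsilon$, and the same holds for $A_I$ by interlacing. In both cases, part 2 follows for large $n$. \qed

\subsection{Proof of Corollary \ref{cor-local}}\label{app-local}

The function $\widetilde\cF$ is strictly convex in $\lambda$, so a local maximizer has $\lambda\in\{0,1\}$. If $\lambda=0$, then $\theta$ is a local maximizer of the strictly concave function $-\epsilon\|\theta\|^2-\cG(\theta)$, and hence $\theta=0$. But $\widetilde\cF(0,\lambda)=\epsilon n\lambda^2$, so $(0,0)$ is not a local maximizer.

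Thus $\lambda=1$, and $\theta$ is a local maximizer of $\cF$ on the open set $\dom\cG$. Then $\nabla^2\cF(\theta)\preceq0$, and Theorem~\ref{thm-landscape} gives $\tau(\theta)>1$ and $W(\theta)\ge n(\ALG-4\epsilon)$. Finally,
\[
 0\le\partial_\lambda\widetilde\cF(\theta,1)=H(\theta)-W(\theta)+\epsilon\|\theta\|^2+2\epsilon n ,
\]
which yields $H(\theta)\ge n(\ALG-7\epsilon)$. \qed

\subsection{Proof of Lemma \ref{lem-noise}}\label{app-noise}

Write $\theta=\theta^t$. The score $\nabla_\theta\log\pi_\theta(x)$ has independent centered coordinates $(x_i-\theta_i)/(1-\theta_i^2)$, with variances in $[1,1/\kappa]$. The baseline is independent of the score, so $g^t$ is unbiased. The orthogonal expansion $H(x)=\sum_S\partial_SH(\theta)\prod_{i\in S}(x_i-\theta_i)$ and Assumption~\ref{as-reg} give
\[
 \kappa^{\bar p}n/L\le\Var_{\pi_\theta}(H)\le\E_{x\sim\pi_\theta}\|\nabla H(x)\|^2\le L^2n .
\]
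For the lower bound we kept only the terms with $|S|=\bar p$, whose coefficients do not depend on $\theta$.

Let $Z=(H(x)-H(\tilde x))\,v^\top\nabla_\theta\log\pi_\theta(x)$. Conditioning on $x$ shows that $\Var Z\ge\E\Var(Z\mid x)\ge\Var_{\pi_\theta}(H)$. Dividing by $N$ proves the first inequality.

For the second, we use hypercontractivity \citep[Chapter 10]{odonnell}. If independent bits take each value with probability at least $\kappa/2$, then the $L^8$ norm of a polynomial of degree at most $\bar p$ in them is at most $C(\kappa,\bar p)$ times its $L^2$ norm. Applying this to both factors of $Z$ gives $\E(Z-\E Z)^4\le CL^4n^2$. An average of $N$ independent centered copies has fourth moment at most $3N^{-2}\E(Z-\E Z)^4$. \qed

\subsection{Proof of Theorem \ref{thm-main}}\label{app-main}

In this proof, $c$ and $C$ denote quantities between $L^{-C_0}$ and $L^{C_0}$, where $C_0=C_0(\xi,\epsilon,\delta)$. They do not depend on $n$, $N$, $T$, or the parameters $k$ and $\nu$ introduced below.

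Put $f=H-W$. By \eqref{eq-hessW}, $\|\nabla^2f\|\le L_f$ on the cube for some known $L_f$ with $1\le L_f\le C$. We take $\eta=1/(4L_f)$.

\paragraph{Step 1: Taylor estimates.}
We have $\partial_iW(\theta)=\sum_y\partial_y\Omega\;\phi'(\theta_i-y)-2\epsilon\theta_i$. The second derivative of this expression in a direction $z$ is at most $C(z_i^2+|z|_2^2)$ in absolute value. By \eqref{eq-square} and Assumption~\ref{as-reg}, for $\theta$ and $\theta+z$ in the cube,
\begin{equation}\label{eq-taylor}
 |\nabla f(\theta+z)-\nabla f(\theta)-\nabla^2f(\theta)z|_{4/3}\le C|z|_2^{3/2}.
\end{equation}
Let $G$ be the scalar barrier in \eqref{eq-regularizer}. The proximal map acts coordinatewise as $\chi=(\mathrm{id}+\eta G')^{-1}$. We have $\chi'=1/(1+\eta G'')\in(0,1]$ and $\chi''=-\eta G'''/(1+\eta G'')^3$, where the derivatives of $G$ are evaluated at $\chi$. At a small distance $x$ from the boundary of its domain, $G''$ has order $x^{-3}$ and $|G'''|$ has order $x^{-4}$. Hence $|\chi''|\le C$, and for all real $y,v$,
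\begin{equation}\label{eq-taylor-prox}
 |\chi(y+v)-\chi(y)-\chi'(y)v|\le C\min(|v|,v^2)\le C|v|^{3/2}.
\end{equation}
Also, $\chi'(y)=1$ whenever $|\chi(y)|\le a$.

\paragraph{Step 2: the iterates move little on average.}
Continue the algorithm beyond time $T$ for the purpose of the analysis. Define
\[
 y^{t+1}=\theta^t+\eta\nabla f(\theta^t)+\eta\zeta^t,\qquad\text{so that}\qquad\theta^{t+1}=\chi(y^{t+1}).
\]
Put $z=\theta^{t+1}-\theta^t$. The definition of the proximal map gives $\cG(\theta^{t+1})+\|z\|^2/(2\eta)\le\cG(\theta^t)+z^\top g^t$. Smoothness gives $f(\theta^{t+1})\ge f(\theta^t)+z^\top\nabla f(\theta^t)-L_f\|z\|^2/2$. Combining these with $z^\top\zeta^t\le L_f\|z\|^2/2+\|\zeta^t\|^2/(2L_f)$, as in \citet{liang}, we obtain
\begin{equation}\label{eq-ascent}
 \frac1{4\eta}|\theta^{t+1}-\theta^t|_2^2\le\frac{\cF(\theta^{t+1})-\cF(\theta^t)}n+2\eta|\zeta^t|_2^2 .
\end{equation}
Let $\varsigma^2\le\nu\le1$ and $T=\lceil\nu/\varsigma^2\rceil$. Recall that $\cF(\theta^0)=0$, $\cF\le Cn$ and $\E|\zeta^t|_2^2\le C\varsigma^2$. Summing \eqref{eq-ascent} and using Markov's inequality gives
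\begin{equation}\label{eq-level}
 \PP\Big(\min_{t\le T}\cF(\theta^t)<-\epsilon n\Big)\le C\nu/\epsilon .
\end{equation}
Summing \eqref{eq-ascent} also gives $\sum_{t<2T}\E|\theta^{t+1}-\theta^t|_2^2\le C$. For $t\ge1$,
\[
 |y^{t+1}-y^t|_2\le2|\theta^t-\theta^{t-1}|_2+\eta|\zeta^t|_2+\eta|\zeta^{t-1}|_2 .
\]
Fix an integer $1\le k\le T$, and put $D_t=\max_{j\le k}\E|y^{t+j}-y^t|_2^2$. The last two bounds imply
\begin{equation}\label{eq-displacement}
 \frac1T\sum_{t=1}^TD_t\le\frac{k^2}T\sum_{t=1}^{2T}\E|y^{t+1}-y^t|_2^2\le\frac{Ck^2}T\le\frac{Ck^2\varsigma^2}\nu .
\end{equation}

\paragraph{Step 3: positive curvature forces movement.}
Fix $1\le t\le T$, and let $\mathcal E_t$ be the event $\{\tau(\theta^t)\le1\}$. Define
\[
 \Lambda=\diag\chi'(y^t),\qquad B=\mathrm{Id}+\eta\nabla^2f(\theta^t),\qquad S=\Lambda^{1/2}B\Lambda^{1/2}.
\]
For $I=\{i:|\theta_i^t|\le a\}$ we have $S_I=B_I$. By Theorem~\ref{thm-landscape} and interlacing, on $\mathcal E_t$ the matrix $S$ has at least $cn$ eigenvalues that are at least $1+\omega$, for a fixed $\omega\in[c,1]$. Let $\Pi$ be the spectral projector of $S$ for $[1+\omega,\infty)$ on $\mathcal E_t$, and let $\Pi=0$ otherwise. Since $S\preceq2\Lambda$,
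\begin{equation}\label{eq-trace}
 \tr(\Pi\Lambda)\ge\tfrac12\tr(\Pi S)\ge cn\,\mathbf 1_{\mathcal E_t}.
\end{equation}

Put $v_j=y^{t+j}-y^t$ and $z_j=\theta^{t+j}-\theta^t$, and note that $|z_j|_2\le|v_j|_2$. Linearizing the iteration at $y^t$ gives
\begin{equation}\label{eq-linear}
 v_{j+1}=\bar v+B\Lambda v_j+Be_j+\eta e_j'+\eta\zeta^{t+j}.
\end{equation}
Here $\bar v=\theta^t+\eta\nabla f(\theta^t)-y^t$ is known at time $t$, and
\[
 e_j=z_j-\Lambda v_j,\qquad e_j'=\nabla f(\theta^{t+j})-\nabla f(\theta^t)-\nabla^2f(\theta^t)z_j .
\]
By \eqref{eq-taylor} and \eqref{eq-taylor-prox}, $|e_j|_{4/3}+|e_j'|_{4/3}\le C|v_j|_2^{3/2}$.

We test \eqref{eq-linear} against the vectors
\[
 w_j=\Lambda^{1/2}S^{1-j}\Pi\Lambda^{1/2}\zeta^t,\qquad j\ge1,
\]
where the powers of $S$ are taken on the range of $\Pi$. They satisfy $\Lambda Bw_{j+1}=w_j$ and $\E_tw_j=0$. Moreover, for $j\ge1$, the vector $w_{j+1}$ is known before $\zeta^{t+j}$ is drawn. Since $v_1=\bar v+\eta\zeta^t$, telescoping yields
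\begin{equation}\label{eq-telescope}
 \E[w_k^\top v_k]=\eta\,\E\|\Pi\Lambda^{1/2}\zeta^t\|^2+\sum_{j=1}^{k-1}\E\big[(Bw_{j+1})^\top e_j+\eta\,w_{j+1}^\top e_j'\big].
\end{equation}

By Lemma~\ref{lem-noise} and \eqref{eq-trace}, the first term on the right is at least $cn\varsigma^2\,\PP(\mathcal E_t)$. The left side is at most $Cn\varsigma(1+\omega)^{-k}\sqrt{D_t}$. Each coordinate of $w_j$ or $Bw_j$ is a linear functional of $\zeta^t$ that is known at time $t$ and has norm at most $2$. Lemma~\ref{lem-noise} therefore gives $\E|w_j|_4^4+\E|Bw_j|_4^4\le C\varsigma^4$. By H\"older's inequality, each term of the sum in \eqref{eq-telescope} is at most $Cn\varsigma D_t^{3/4}$ in absolute value. We conclude that
\[
 \PP(\mathcal E_t)\le\frac C\varsigma\Big((1+\omega)^{-k}D_t^{1/2}+kD_t^{3/4}\Big).
\]
Averaging over $t$, with Jensen's inequality and \eqref{eq-displacement}, gives
\begin{equation}\label{eq-escape}
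 \PP\big(\tau(\hat\theta)\le1\big)\le Ck(1+\omega)^{-k}\nu^{-1/2}+Ck^{5/2}\nu^{-3/4}\varsigma^{1/2}.
\end{equation}

\paragraph{Step 4: choice of parameters.}
Choose $\nu$ so that the bound in \eqref{eq-level} is at most $\epsilon/2$. Then choose $k$ so that the first term in \eqref{eq-escape} is at most $\epsilon/4$. Finally, choose the integer $N/n=\varsigma^{-2}$ so that the second term is at most $\epsilon/4$ and $\nu/\varsigma^2\ge k$. Each of $1/\nu$, $k$, $N/n$ and $T$ can be taken to be at most a fixed power of $L$.

With probability at least $1-\epsilon$, we then have both $\tau(\hat\theta)>1$ and $\cF(\hat\theta)\ge-\epsilon n$. Part 1 of Theorem~\ref{thm-landscape} gives $H(\hat\theta)\ge n(\ALG-5\epsilon)$. \qed

\end{document}
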